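# Smooth Autoregressive Flows of Unlimited Depth Generically Identify the Causal Order Unless They Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood can select a causal ordering only if the flow that computes it is not too expressive. We locate the exact boundary for flows that stack a smooth scalar layer and its inverse to any depth, in a fixed variable ordering and with a learned base distribution. Such an architecture either leaves some value fixed or, up to a change of coordinate, has one of five types: additive, affine, projective, periodic or universal. If it is universal, all orderings tie on every positive density with finite total correlation. Otherwise, provided its parametrization is non-degenerate, every invalid ordering loses by a positive margin on data that it generates with smooth positive noise densities and generic bounded smooth conditioners. The architecture need not be known: generic data exclude invalid orderings for the first four types simultaneously. For the first three, a single margin covers all output nonlinearities and all continuous noise laws of full support. The results hold for every causal graph without hidden confounding.

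## 1 Introduction

Order-based methods learn a causal graph in two steps: they estimate a topological ordering and then prune edges. Autoregressive normalizing flows (ANFs) suit the first step. A flow with a fixed ordering is a structural causal model (SCM) with a tractable density, so orderings can be ranked by likelihood (Khemakhem et al., 2021; Kamkari et al., 2023).

The difficulty is choosing the flow. A rigid flow is misspecified and can prefer the wrong direction (Schultheiss and Bühlmann, 2023; Sun and Schulte, 2023). An unrestricted flow fits every ordering (Hyvärinen and Pajunen, 1999). Between these extremes, guarantees have been obtained one class at a time, for additive noise models (ANMs), post-nonlinear models and location-scale noise models (LSNMs).

Kamkari et al. (2023) point out that the class being searched can be larger than the class generating the data. They prove that affine flows with the correct base distribution identify the orderings of restricted LSNMs, and they leave more general flows open, including post-nonlinear ones. This raises two questions. Which architectures can identify a causal ordering at all? Must the architecture that generated the data be known?

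We answer both for smooth layers stacked to unlimited depth, with inverse layers allowed. The stacks of a layer form a group of transformations of the line. In a flow, the monotone maps between the conditional laws of a variable all belong to that group, whatever the noise. We classify the possible groups. We then show that, for generic data, the maps arising in an invalid ordering fit inside none of the transitive non-universal ones.

**Contributions.** (i) We show that smooth layers without a fixed value have exactly five types (Theorem 1). (ii) For non-degenerate layers, smooth positive noise densities and bounded smooth conditioners, we prove that likelihood generically identifies the valid orderings exactly when the layer is not universal (Theorem 2). (iii) For such data, we prove generic identifiability against all four non-universal types at once, with a uniform margin over the three finite-dimensional types (Theorem 3). A determinant computed from the data distribution certifies this margin (Proposition 4).

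## 2 Problem Setup

**Layers.** Smooth means $C^\infty$. Let $\mathrm{Homeo}$ be the group of increasing homeomorphisms of $\mathbb R$, with the metrizable topology of locally uniform convergence. A *layer* is a smooth map $\tau:\mathbb R^k\times\mathbb R\to\mathbb R$ such that every $\tau_\xi=\tau(\xi,\cdot)$ is an increasing diffeomorphism of $\mathbb R$ and $\tau_0=\mathrm{id}$. Several layers can be merged into one by composition. Let $G_\tau$ be the group generated by the maps $\tau_\xi$. We call $\tau$

- *transitive* if no real number is fixed by every $\tau_\xi$;
- *universal* if $G_\tau$ is dense in $\mathrm{Homeo}$;
- *non-degenerate* if $\xi\mapsto\tau_\xi$ is not constant on any nonempty open set.

**Fixed-Order Flows.** For an ordering $\pi$ of $d$ variables, let $S_i$ be the set of predecessors of $i$. A flow in ordering $\pi$ is the law of

$$X_i=\tau^{\pm1}_{h_{i,L}(X_{S_i})}\circ\cdots\circ\tau^{\pm1}_{h_{i,1}(X_{S_i})}(U_i),\qquad i=1,\dots,d.\tag{1}$$

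The depth $L$, the signs and the measurable conditioners $h_{i,l}$ are arbitrary. The $U_i$ are independent with arbitrary positive densities. Conditioners that read intermediate representations of the predecessors are included, since those representations are functions of $X_{S_i}$. The score of an ordering is

$$\Delta_\tau(\pi)=\inf\{\mathrm{KL}(P\,\|\,Q): Q\text{ is a flow (1) in ordering }\pi\}.$$

If the data distribution $P$ has finite entropy, this is the infimum of the expected negative log-likelihood minus that entropy. We prove lower bounds in total variation (TV). They transfer to the score by Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

**Data-Generating Model.** Let $\mathcal G$ be a directed acyclic graph (DAG) on the observed variables. Its topological orderings are called *valid*. The law $P_\theta$ has density

$$p_\theta(x)=\prod_{i=1}^d q_i\big(x_i\mid\theta_i(x_{\mathrm{PA}_i})\big).\tag{2}$$

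Each $q_i(y\mid\xi)$ is a fixed family of positive densities with parameter $\xi\in\mathbb R^{k_i}$. It is smooth in $(y,\xi)$, and $\xi\mapsto q_i(\cdot\mid\xi)$ is not constant on any nonempty open set.

The model is *generated by $\tau$* if each $q_i(\cdot\mid\xi)$ is obtained by applying a stack of fixed positive depth, with parameters $\xi$, to a noise with a smooth positive density. For non-degenerate $\tau$ this satisfies the conditions above, because an increasing map is determined by the law it produces from such a noise.

The conditioners $\theta=(\theta_i)_i$ range over the Fréchet space $\Theta$ of smooth functions that are bounded together with each of their derivatives. A subset is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense, and "generic" refers to them.

**Finite-Type Models.** Three groups play a special role:

$$\mathsf T=\{u\mapsto u+t\},\qquad \mathsf A=\{u\mapsto su+t:\ s>0\},$$

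$$\mathsf P=\Big\{u\mapsto u+t+\tfrac1\pi\operatorname{Arg}\big(1+ze^{-2\pi\mathrm iu}\big):\ z\in\mathbb C,\ |z|<1\Big\},$$

where $t\in\mathbb R$. The group $\mathsf P$ consists of the lifts to $\mathbb R$ of the orientation-preserving Möbius maps of the circle $\mathbb R/\mathbb Z$.

A *finite-type model* in ordering $\pi$ has the form

$$X_i=\psi_i\big(g_i(X_{S_i})(U_i)\big).$$

Here $\psi_i\in\mathrm{Homeo}$, $g_i$ is a measurable map into $\mathsf T$, $\mathsf A$ or $\mathsf P$, and the independent noises have continuous, strictly increasing distribution functions. This class contains the ANMs, LSNMs, post-nonlinear models and post-nonlinear LSNMs with such noises and output maps.

## 3 Related Work

Identifiability outside exceptional cases is known for ANMs (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009) and LSNMs (Khemakhem et al., 2021; Immer et al., 2023; Strobl and Lasko, 2023; Xia et al., 2026). Bodik and Chavez-Demoulin (2023) treat prescribed exponential families. Bühlmann et al. (2014) obtain a positive likelihood gap for causal additive models. These works compare models within specified classes, and several describe their exceptions more explicitly than we do. Our theorems quantify over architectures and exclude approximate as well as exact fits.

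Dance and Bloem-Reddy (2024) describe counterfactuals through groups of transformations, and Xi et al. (2025) use the associated velocity fields for bivariate causal discovery. We use both viewpoints.

The finite-dimensional transformation groups of the line were found by Lie (1880); see Ghys (2001). Giblin and Markovic (2006) classify the closed transitive groups of circle homeomorphisms that contain a nonconstant path. Theorem 1 is a smooth counterpart for the line, and its ingredients are classical, including rescaling at a contracting fixed point (Nakai, 1994). We give a proof because we also need to approximate derivatives. Sufficient conditions for universality appear in Huang et al. (2018), and Cheng et al. (2023) study how affine invariance combined with a nonlinearity produces universal interpolation. Our main contribution is the causal converse in Theorems 2 and 3.

## 4 Identifiability at Unlimited Depth

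All proofs are in the appendices.

### 4.1 Five Types of Architecture

Stacking affine layers in a fixed ordering gives another affine layer (Khemakhem et al., 2021). The first theorem lists everything that stacking a transitive layer can produce.

**Theorem 1 (Classification).** *Let $\tau$ be a transitive layer. After conjugation by an increasing diffeomorphism of $\mathbb R$, exactly one of the following holds.*

1. *Additive: $G_\tau=\mathsf T$.*
2. *Affine: $G_\tau=\mathsf A$.*
3. *Projective: $G_\tau=\mathsf P$.*
4. *Periodic: $G_\tau$ is a dense subgroup of $\{g\in\mathrm{Homeo}: g(x+1)=g(x)+1\}$.*
5. *Universal: $G_\tau$ is dense in $\mathrm{Homeo}$.*

The conjugating map acts as an output nonlinearity. The first two types are therefore post-nonlinear ANMs and post-nonlinear LSNMs.

### 4.2 The Boundary of Identifiability

**Theorem 2 (Dichotomy).** *Let $\tau$ be a layer, transitive or not.*

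*(a) Suppose $\tau$ is universal. Then $\Delta_\tau(\pi)=0$ for every ordering $\pi$ and every $P$ with a positive density and finite total correlation $\mathrm{KL}(P\,\|\bigotimes_iP_i)$. In total variation, flows in any ordering approximate every $P$ with a density, even with smooth conditioners and base densities fixed in advance.*

*(b) Suppose $\tau$ is non-degenerate and not universal. Fix any DAG and any model (2) generated by $\tau$. For $P=P_\theta$ with $\theta$ in an open dense subset of $\Theta$,*

$$\Delta_\tau(\pi)=0\iff\pi\text{ is valid.}$$

The infimum in (b) ranges over all depths, conditioners and base densities. Adding capacity of these kinds cannot close the gap.

### 4.3 Searching over Unknown Architectures

Theorem 2 fixes the layer before the data. In the next result, the competing layer may be chosen after seeing $P_\theta$.

**Theorem 3 (Strong identifiability).** *Fix any DAG and any model (2).*

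*(a) There is a residual set of $\theta$ on which the following holds. For every invalid ordering $\pi$ and every choice of transitive non-universal layers, one per variable, $P_\theta$ has positive TV distance from the set of flows in ordering $\pi$ built from those layers.*

*(b) For every $\theta$ in an open dense set, there is $\delta>0$ such that*

$$\mathrm{TV}(P_\theta,Q)\ge\delta$$

*for every finite-type model $Q$ in every invalid ordering.*

Suppose each true mechanism is generated by some non-degenerate, transitive, non-universal layer. Generically, the valid orderings are then exactly those in which $P_\theta$ is a flow built from transitive non-universal layers. This characterization requires no knowledge of the layers, depths or noises. By Theorem 2(a), admitting any universal layer destroys the separation.

The open dense set in (b) comes from an explicit condition. Let $F_y(x)$ be a family of distribution functions, smooth in $(x,y)$, with $\partial_xF_y>0$. For two values $y_1,y_2$, define

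$$v_y=-\frac{\partial_yF_y}{\partial_xF_y},\qquad R=\frac{v_{y_2}}{v_{y_1}},\qquad D=v_{y_1}\frac{d}{dx},\qquad H=\det\big(D^{a+b-1}R\big)_{a,b=1}^3.\tag{3}$$

The functions $R$ and $H$ are defined wherever $v_{y_1}\ne0$.

**Proposition 4 (Certificate).** *Let $P$ have a positive density. Suppose the conditional distribution function of $X_j$ given $X_S=z$ is a homeomorphism $\mathbb R\to(0,1)$ that depends continuously on $z$. Suppose that along some line $y\mapsto z(y)$ it forms a smooth family $F_y$ as above. If*

$$v_{y_1}(x_0)\neq0\quad\text{and}\quad H(x_0)\ne0$$

*for some $x_0,y_1,y_2$, then $P$ has positive TV distance from the set of all finite-type models with $S_j=S$.*

This condition involves no unknown function of a hypothetical backward model.

**Remark.** The margin justifies selection on held-out data without capacity control. Fit one finite-type density per ordering on training data, by any method, and suppose one fit is within $\delta/6$ of $P_\theta$ in TV. The minimum-distance rule (Devroye and Lugosi, 2001, Chapter 6) has TV error at most three times the best error, plus twice the largest empirical deviation over at most $(d!)^2$ sets. By Hoeffding's inequality, with $N$ held-out points it selects a valid ordering with probability at least $1-2(d!)^2e^{-N\delta^2/8}$.

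## 5 Examples

**Affine Flows Are Maximal.** If $G_\tau$ strictly contains $\mathsf A$, then $\tau$ is universal. Indeed, $x\mapsto2x$ has exactly one fixed point, which rules out types 1, 3 and 4. In type 2, an element is determined by its values at two points. Since $\mathsf A$ already realizes every increasing pair of values, type 2 would force $G_\tau=\mathsf A$.

**Post-Nonlinear Layers.** Theorem 3(b) covers the extension proposed by Kamkari et al. (2023), in which a learned invertible nonlinearity follows the affine stack. Its position matters. Let $\sigma$ be a non-affine increasing diffeomorphism, and allow both affine layers and their conjugates by $\sigma$. If all these conjugates were affine, translations would be conjugated to translations, since they are the affine maps without fixed points. Then $\sigma^{-1}(u+t)-\sigma^{-1}(u)$ would not depend on $u$, and $\sigma$ would be affine. Hence this architecture is universal.

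**Projective Noise Models.** The group $\mathsf P$ gives mechanisms with three parent-dependent real parameters:

$$X_i=\psi_i\Big(U_i+t_i(X_{\mathrm{PA}_i})+\tfrac1\pi\operatorname{Arg}\big(1+z_i(X_{\mathrm{PA}_i})e^{-2\pi\mathrm iU_i}\big)\Big).$$

Writing $z=\zeta/\sqrt{1+|\zeta|^2}$ makes $\mathsf P$ a non-degenerate layer, so the smooth members of this class are generically identifiable. Two of their conditional distribution functions can cross twice per period. In a post-nonlinear LSNM, two distinct ones cross at most once.

**Periodic Layers.** The layer

$$\tau_\xi(x)=x+\xi_1+\tfrac1{20}\big(\tanh\xi_2\,\sin2\pi x+\tanh\xi_3\,\sin4\pi x\big)$$

commutes with $x\mapsto x+1$. Its velocities (Appendix A) include $1$, $\sin2\pi x$, $\cos2\pi x$ and $\sin4\pi x$, so it has type 4. Its stacks form an infinite-dimensional family that still identifies generic orderings. The approximation in Appendix B works on any interval shorter than the period, and rescaling makes the period arbitrarily long. The margin in Theorem 3(a) therefore cannot be uniform over periodic layers.

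## 6 Conclusion & Limitations

For smooth non-degenerate layers stacked to unlimited depth, universality is the only obstruction to generic identification of the causal ordering. Among transitive non-universal layers, neither the architecture nor the noise must be specified.

The results assume that there is no hidden confounding. Genericity is topological and concerns bounded smooth conditioners, although Proposition 4 does not need boundedness. Piecewise smooth layers, such as standard splines, are not covered. The lower bounds also apply to bounded-depth or forward-only stacks, but Theorem 2(a) uses unlimited depth and inverse layers. Finally, the margin depends on the distribution. We give neither a numerical bound on it nor an efficient search algorithm.

## A Classification Proofs

We use two classical results.

- **Lie's theorem** (Ghys, 2001, §4.1). A connected Lie group acting smoothly, faithfully and transitively on $\mathbb R$ is smoothly conjugate to $\mathsf T$, $\mathsf A$ or $\mathsf P$. The conjugacy can be taken increasing, since reflection normalizes all three.
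- **Sternberg's theorem** (1957). A smooth local diffeomorphism of the line with $g(0)=0$ and $0<g'(0)<1$ is smoothly conjugate near $0$ to its linear part.

### A.1 Crossing Pairs

Call $f,g\in\mathrm{Homeo}$ a *crossing pair* if there are points $a_1<a_2<a_3<a_4<b$ with

$$(-1)^m\big(f(a_m)-a_m\big)<0\quad(m=1,\dots,4),\qquad g(a_1)>a_4,\qquad g(b)<b.$$

This condition is open and invariant under conjugation in $\mathrm{Homeo}$.

**Lemma 5.** *The groups $\mathsf T$, $\mathsf A$ and $\mathsf P$ contain no crossing pair. Groups of types 4 and 5 contain one.*

*Proof.* In a crossing pair, $f\neq\mathrm{id}$ has three fixed points in $(a_1,a_4)$. The map $g$ has a fixed point, but none in $[a_1,a_4]$. The first property is impossible in $\mathsf T$ and $\mathsf A$.

In $\mathsf P$, the map $f$ covers a nontrivial Möbius map, which has at most two fixed points. Two of the three fixed points of $f$ therefore differ by an integer, so $[a_1,a_4]$ contains a full period. The fixed set of $g$ is nonempty and periodic, so it meets $[a_1,a_4]$, a contradiction.

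For types 4 and 5, the inequalities can be met inside $(0,1)$ by maps commuting with $x\mapsto x+1$. Density and openness give the claim. ∎

### A.2 Velocities

Write $G=G_\tau$. A *curve* is a family $g_t\in G$, for $t$ in an open interval, with $g_t(x)$ smooth in $(t,x)$. Products and inverses of curves are curves. Scaling the layer parameters shows that every element of $G$ lies on a curve through the identity. Define

$$\mathfrak g=\{\partial_tg_t|_{t=0}:\ g_t\text{ is a curve with }g_0=\mathrm{id}\}.$$

Composing curves and rescaling time shows that $\mathfrak g$ is a vector space. Conjugating curves shows that it is invariant under $v\mapsto g^*v=(v\circ g)/g'$ for $g\in G$. Every curve has $(\partial_tg_t)\circ g_t^{-1}\in\mathfrak g$.

We use the following *orbit principle*. Let $G$ act on a connected manifold $M$ of tuples or jets, and suppose the velocities induced by $\mathfrak g$ span every tangent space. For each $z\in M$, there are then curves through the identity such that $(t_1,\dots,t_m)\mapsto g^1_{t_1}\cdots g^m_{t_m}z$ is a local diffeomorphism at $0$. All orbits are open, so $G$ acts transitively on $M$.

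### A.3 Proof of Theorem 1

If all fields in $\mathfrak g$ vanished at $x$, they would vanish on its orbit, and every curve through the identity would fix $x$. This is excluded by assumption. Hence $G$ acts transitively on $\mathbb R$.

**Step 1: Vanishing orders.** Let $\bar{\mathfrak g}$ be the closure of $\mathfrak g$ under locally uniform convergence of all derivatives. If $g_t$ has initial velocity $v$ and $w\in\mathfrak g$, then

$$\partial_t(g_t^*w)|_{t=0}=vw'-v'w=[v,w].$$

So $\bar{\mathfrak g}$ is a Lie algebra. It has the same finite jets at each point as $\mathfrak g$, because jet spaces are finite-dimensional.

Let $O$ be the set of finite vanishing orders of its elements at a point. By transitivity, $O$ does not depend on the point, and $0\in O$. Fields of orders $a\ne b$ have a bracket of order $a+b-1$. Bracketing with order $0$ shows that $O$ is an initial segment. If $3\in O$, bracketing with order $2$ gives every larger order. Thus either $O=\{0,\dots,n-1\}$ with $n\le3$, or $O$ contains every nonnegative integer.

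**Step 2: The finite case.** Near any point, choose $e_1,\dots,e_n\in\mathfrak g$ whose $(n-1)$-jets form a basis. Since $n\notin O$, a field with zero $(n-1)$-jet at a point also has zero $n$-th derivative there. Hence the Wronskian of $e_1,\dots,e_n,v$ vanishes for every $v\in\mathfrak g$. This is a nonsingular linear differential equation of order $n$ for $v$. By uniqueness of solutions and connectedness of $\mathbb R$, a field with zero $(n-1)$-jet at one point vanishes everywhere. In particular, $\dim\mathfrak g=n$.

Let $M$ be the convex set of $(n-1)$-jets at $0$ of increasing diffeomorphisms, and let $\mathrm{jet}:G\to M$ be the jet map. By the preceding paragraph, a curve with constant jet has zero velocity and is constant.

The orbit principle gives smooth local sections $s$ of $\mathrm{jet}$ near every point of $M$. If $s,\tilde s$ are sections on a connected open set, then $s(z)^{-1}\tilde s(z)$ has the jet of the identity, so it is constant. Germs of sections therefore form a covering space of $M$. As $M$ is simply connected, there is a global smooth section $s$ passing through the identity.

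For a curve $g_t$ through the identity, $s(\mathrm{jet}\,g_t)^{-1}g_t$ has constant jet and hence equals the identity. So $\mathrm{jet}$ is a bijection with inverse $s$. Multiplication, inversion and the action on $\mathbb R$ are smooth in these coordinates. Lie's theorem gives types 1–3.

**Step 3: The period.** Now suppose every order occurs. Write $x\sim y$ if the evaluations at $x$ and $y$ are proportional as functionals on $\mathfrak g$. These functionals are nonzero, so this is a $G$-invariant equivalence relation with closed classes. The classes are discrete, because some field has a simple zero at any given point.

If all classes are singletons, put $\omega=\infty$. Otherwise, by transitivity, every $x$ has a successor $\varphi(x)$ and a predecessor in its class. The bijection $\varphi$ commutes with $G$. Apply $\varphi(g_t(x))=g_t(\varphi(x))$ to a curve with nonzero initial velocity at $x$. It shows that $\varphi$ is smooth, and the same argument applies to $\varphi^{-1}$. A diffeomorphism with $\varphi(x)>x$ everywhere is smoothly conjugate to $x\mapsto x+1$. Make this change of coordinate and put $\omega=1$.

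In both cases, the pairs with $0<y-x<\omega$ form a connected invariant set on which the two evaluations are independent. So $G$ acts transitively on these pairs.

**Step 4: Density.** The orbit principle on $1$-jets gives $g\in G$ with $g(0)=0$ and $g'(0)=1/2$. By Sternberg's theorem, $g(x)=x/2$ in a smooth coordinate on a compact interval $K_0$ around $0$. If $v\in\mathfrak g$ has expansion $cx^m+O(x^{m+1})$ in this coordinate, then

$$2^{r(m-1)}(g^r)^*v(x)=2^{rm}v(2^{-r}x)\longrightarrow cx^m\quad\text{in }C^1(K_0)\text{ as }r\to\infty.$$

Every order occurs, so the closure of $\mathfrak g|_{K_0}$ contains all polynomials and equals $C^1(K_0)$. By Step 3, any compact interval of length less than $\omega$ can be moved into $K_0$. Therefore

$$\mathfrak g|_K\text{ is dense in }C^1(K)\text{ for every compact interval }K\text{ of length less than }\omega.\tag{4}$$

The orbit principle now makes $G$ transitive on each convex set $\{x_1<\dots<x_m<x_1+\omega\}$. Interpolation on fine grids, together with monotonicity, gives type 4 if $\omega=1$ and type 5 if $\omega=\infty$.

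The first three types have different dimensions, and Lemma 5 separates them from the last two. A group commuting with $x\mapsto x+1$ is not dense in $\mathrm{Homeo}$. So the five types are distinct. ∎

The proof also shows that types 4 and 5 occur exactly when $\dim\bar{\mathfrak g}>3$.

## B Universal Layers

**Lemma 6.** *If $\tau$ is universal, the $G_\tau$-orbit of every probability density is $L^1$-dense in the set of probability densities.*

*Proof.* A universal layer is transitive and satisfies (4) with $\omega=\infty$. Let $h$ be an increasing diffeomorphism equal to the identity outside a compact set. The isotopy $(1-t)\,\mathrm{id}+th$ exhibits $h$ as the time-one map of a compactly supported smooth field $w_t$. Let $K$ be any compact interval containing its support, and let $K'$ be the closed $1$-neighborhood of $K$.

By (4), we can approximate $w_t$ in $C^1(K')$, uniformly in $t$, by fields $v_t\in\mathfrak g$ that are piecewise constant in $t$. Apply Grönwall's inequality to the flow and its spatial derivative. It shows that the time-one map of $v_t$ is defined on $K$ and is close to $h$ in $C^1(K)$.

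On a time piece of length $s$ with field $v$, choose a curve $g_t=\mathrm{id}+tv+O(t^2)$, where the expansion holds in $C^1(K')$. By convergence of Euler's method for the equation and its variational equation, $(g_{s/n})^n$ converges in $C^1$ to the time-$s$ flow along the trajectories under consideration. Composing the pieces and enlarging $K$ gives $g_n\in G_\tau$ with $g_n\to h$ locally in $C^1$.

Let $\gamma$ be the standard normal density. By Scheffé's lemma, $(\gamma\circ g_n)g_n'\to(\gamma\circ h)h'$ in $L^1$. The limits include every smooth positive density equal to $\gamma$ outside a compact set, and these are dense. So the orbit of $\gamma$ is dense. The group acts by $L^1$ isometries, so every orbit is dense. ∎

**Proof of Theorem 2(a).** By the chain rule, it suffices to treat one conditional. The mutual informations $I(X_i;X_{S_i})$ sum to the total correlation, so each is finite. Mutual information is the supremum over finite quantizations. Hence there is a function $C$ of $X_{S_i}$ with finitely many values such that

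$$I(X_i;X_{S_i})-I(X_i;C)<\varepsilon.$$

Let $w_m=P(C=m)>0$, and let $r_m$ be the density of $X_i$ given $C=m$. By Lemma 6, choose $g_m\in G_\tau$ so that all the densities $\nu_m=(g_m^{-1})_*r_m$ are close to $\gamma$. Take the base density $\nu=\sum_mw_m\nu_m$, and apply $g_m$ on the event $C=m$. Padding with identity layers puts this in the form (1).

Since $|\nu_m/\nu-1|\le1/w_m$, we have

$$\mathrm{KL}(\nu_m\|\nu)\le\int\frac{(\nu_m-\nu)^2}{\nu}\le\frac{\|\nu_m-\nu\|_1}{w_m}.$$

The expected conditional divergence is therefore

$$I(X_i;X_{S_i})-I(X_i;C)+\sum_mw_m\mathrm{KL}(\nu_m\|\nu)\le\varepsilon+\sum_m\|\nu_m-\nu\|_1,$$

which can be made arbitrarily small.

For the second claim, $\mathrm{TV}(P,Q)$ is at most the sum of the $P$-expected TV distances between corresponding conditionals. Approximate each conditional in mean $L^1$ by one that is constant on finitely many cells. Use Lemma 6 to approximate each value from the fixed base density. Finally, choose smooth conditioners that take the required parameter values on disjoint compact subsets of the cells carrying nearly all the probability. ∎

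## C Identifiability Proofs

### C.1 Transport Groups

Let the conditional distribution functions $F(\cdot\mid z)$ of $X_j$ given $X_S=z$ be homeomorphisms $\mathbb R\to(0,1)$, continuous in $z$. The *transport group* $\Gamma$ is generated by the maps

$$T_{z,z'}=F(\cdot\mid z')^{-1}\circ F(\cdot\mid z).$$

When increasing homeomorphisms converge pointwise to a homeomorphism, they and their inverses converge locally uniformly. In particular, $T_{z,z'}$ is continuous in $(z,z')$.

**Lemma 7.** *Let $P$ have a positive density and conditionals as above. Suppose that under $Q_n$, the law of $X_j$ given $X_S=z$ is $(g_{n,z})_*\nu_n$, where $g_{n,z}$ lies in a subgroup $G_n\subseteq\mathrm{Homeo}$ and $\nu_n$ has a continuous, strictly increasing distribution function. If $\mathrm{TV}(P,Q_n)\to0$, then along one subsequence, every element of $\Gamma$ is a limit of elements $h_n\in G_n$.*

*Proof.* The triangle inequality gives

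$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid X_S),Q_n(\cdot\mid X_S)\big)\le2\,\mathrm{TV}(P,Q_n).$$

Along a subsequence, the conditional distribution functions $F_n(\cdot\mid z)$ thus converge to $F(\cdot\mid z)$ for almost every $z$. For two such points,

$$g_{n,z'}\,g_{n,z}^{-1}=F_n(\cdot\mid z')^{-1}\circ F_n(\cdot\mid z)\longrightarrow T_{z,z'}.$$

The limits of sequences $h_n\in G_n$ form a closed subgroup of $\mathrm{Homeo}$. It contains $T_{z,z'}$ for a dense set of pairs, and hence for all pairs. ∎

**Lemma 8.** *Let $F_y$ be a smooth family as in (3), and let $\Gamma_0$ be generated by the maps $F_{y'}^{-1}\circ F_y$. Suppose $v_{y_1}(x_0)\ne0$, and put*

$$J=(R,DR,\dots,D^5R).$$

*(i) If $H(x_0)\ne0$, then $\Gamma_0$ contains a crossing pair.*

*(ii) If $\Gamma_0$ commutes with some $\varphi\in\mathrm{Homeo}$ satisfying $\varphi(x)>x$ everywhere, then there is $x'\ge x_0+1$ with $v_{y_1}(x')\ne0$ and $J(x')=J(x_0)$.*

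*Proof.* The map $y\mapsto F_y^{-1}\circ F_0$ is a layer with group $\Gamma_0$. The curve $t\mapsto F_{y+t}^{-1}\circ F_y$ has initial velocity $v_y$.

(i) Let $W$ be the component containing $x_0$ of the complement of the common fixed set of $\Gamma_0$. It is an invariant open interval. After identifying $W$ with $\mathbb R$, the restricted layer is transitive. Its algebra $\bar{\mathfrak g}$ contains

$$v_{y_1},\quad v_{y_2},\quad[v_{y_1},v_{y_2}],\quad[v_{y_1},[v_{y_1},v_{y_2}]].$$

Near $x_0$, these equal $v_{y_1}$ times $1$, $R$, $DR$ and $D^2R$. Suppose $c_0+c_1R+c_2DR+c_3D^2R=0$ there. Applying $D$, $D^2$ and $D^3$ and using $H(x_0)\neq0$ gives $c_1=c_2=c_3=0$, and then $c_0=0$. Thus $\dim\bar{\mathfrak g}>3$, and the restricted layer has type 4 or 5. Lemma 5 gives a crossing pair with all five points in $W$.

(ii) Replace $\varphi$ by a power so that $x'=\varphi(x_0)\ge x_0+1$. Let $g_t=F_{y_1+t}^{-1}\circ F_{y_1}$. The map $t\mapsto g_t(x_0)$ is a local diffeomorphism, and $\varphi(g_t(x_0))=g_t(x')$. So $\varphi$ is smooth near $x_0$. Differentiating the commutation relation in $x$ gives

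$$\varphi'(g_t(x_0))\,g_t'(x_0)=g_t'(x')\,\varphi'(x_0).$$

If $\varphi'(x_0)$ were zero, $\varphi$ would be constant near $x_0$. Hence $\varphi'(x_0)\ne0$.

Differentiating the commutation relations in $t$ gives $v_y\circ\varphi=\varphi'v_y$ near $x_0$, for every $y$. It follows that $v_{y_1}(x')\ne0$, that $R\circ\varphi=R$, and that $D(f\circ\varphi)=(Df)\circ\varphi$ for smooth $f$. Thus $J(x')=J(x_0)$. ∎

**Proof of Proposition 4.** Suppose finite-type models $Q_n$ with $S_j=S$ converge to $P$ in TV. They satisfy the hypothesis of Lemma 7, with $G_n$ the conjugate of $\mathsf T$, $\mathsf A$ or $\mathsf P$ by the output map at $j$. By Lemma 8(i), $\Gamma$ contains a crossing pair. By Lemma 7 and openness, so does some $G_n$. This contradicts Lemma 5. ∎

### C.2 Reduction to One Reversed Edge

Fix a model (2) and an invalid ordering $\pi$. Let $j$ be the last variable in $\pi$ that is preceded by one of its children, and put $S=S_j$. No later variable has a child in $S\cup\{j\}$, so this set contains the parents of all its members. Consequently,

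$$p_\theta(x_j\mid x_S)\propto q_j\big(x_j\mid\theta_j(x_{\mathrm{PA}_j})\big)\prod_{c\in S:\ j\in\mathrm{PA}_c}q_c\big(x_c\mid\theta_c(x_{\mathrm{PA}_c})\big).$$

The first factor is $L^1$-continuous in $(x_S,\theta)$ by Scheffé's lemma. The other factors are continuous and bounded in $x_j$, locally uniformly in $(x_S,\theta)$. Hence the transport group $\Gamma$ is defined, and its generators depend continuously on $\theta$.

Among the children of $j$ in $S$, let $c$ be the last in a topological ordering of $\mathcal G$. It is not a parent of $j$ or of any other such child. Write $x=x_j$ and $y=x_c$, and set the other coordinates in $S$ to zero. Along this line, the conditional density is proportional to

$$a(x)\,q(y\mid\vartheta(x)).$$

Here $q=q_c$ and $\vartheta$ is the restriction of $\theta_c$ to the $x_j$-axis. The function $a$ is smooth, positive and integrable, and it depends on neither $y$ nor $\theta_c$. Put

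$$N_y(x)=\int_{-\infty}^xa(s)\,q(y\mid\vartheta(s))\,ds,\qquad\kappa_y=\partial_y\log N_y(\infty),\qquad B_y=\partial_yN_y-\kappa_yN_y.$$

Boundedness of $\vartheta$ justifies differentiation under the integral. So $F_y=N_y/N_y(\infty)$ is a smooth family, and

$$v_y=-\frac{B_y}{a\,q(y\mid\vartheta)},\qquad B_y'=a\,q(y\mid\vartheta)\big(\partial_y\log q(y\mid\vartheta)-\kappa_y\big),\qquad R=\frac{B_{y_2}}{B_{y_1}}\,\lambda(\vartheta),\tag{5}$$

where $\lambda(\xi)=q(y_1\mid\xi)/q(y_2\mid\xi)$. The functions $B_y$ and $v_y$, with all their $x$-derivatives, depend continuously on $\theta$, locally uniformly in $x$.

### C.3 Generic Reversed Edges

All perturbations below add a function of $x_j$ to $\theta_c$, which leaves $a$ unchanged.

**Lemma 9.** *For $\theta$ in a residual set, there are $x_0,y_1,y_2$ such that $v_{y_1}(x_0)\neq0$, $H(x_0)\ne0$, and $J(x')\ne J(x_0)$ for all $x'\ge x_0+1$ with $v_{y_1}(x')\ne0$.*

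*Proof.* For a rational triple $\rho=(x_0,y_1,y_2)$, let $\mathcal O_\rho$ be the open set of $\theta$ satisfying

$$B_{y_1}(x_0)\ne0,\qquad B_{y_2}(x_0)\ne0,\qquad\nabla\lambda(\vartheta(x_0))\ne0.$$

**Step 1: The union of the $\mathcal O_\rho$ is dense.** Arbitrarily near $\vartheta(0)$ there is $\xi$ with $\nabla_\xi\partial_y\log q(y_1\mid\xi)\ne0$ for some $y_1$. Otherwise $\partial_y\log q$, and hence the normalized density $q$, would be constant in $\xi$ on a ball.

A small perturbation makes $\vartheta(0)=\xi$ and gives $x\mapsto\partial_y\log q(y_1\mid\vartheta(x))$ a nonzero derivative at $0$. By (5), $B_{y_1}$ is then not constant on any neighborhood of $0$. Choose $x_0$ near $0$ with

$$B_{y_1}(x_0)\ne0,\qquad\nabla_\xi\partial_y\log q(y_1\mid\vartheta(x_0))\ne0.$$

For $y_2\ne y_1$ sufficiently close to $y_1$, all three conditions hold. They persist for a nearby rational triple.

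**Step 2: The value $J(x_0)$ can be moved in every direction.** Fix $\theta\in\mathcal O_\rho$ and a vector $e$ with $\nabla\lambda(\vartheta(x_0))\cdot e\ne0$. Let $\eta$ be a smooth function supported in $[-1,1]$ and equal to $1$ near $0$. For $0<\varepsilon<1$ and $t\in\mathbb R^6$, set

$$\vartheta_t(x)=\vartheta(x)+e\,\eta\Big(\frac{x-x_0}{\varepsilon}\Big)\sum_{m=0}^5t_m\frac{(x-x_0)^m}{m!}.$$

Write $J_t$ for the resulting function $J$. By (5), $D^mR(x_0)$ is a smooth function, independent of $\varepsilon$, of $\vartheta(x_0),\dots,\vartheta^{(m)}(x_0)$ and the four numbers $B_{y_l}(x_0),\kappa_{y_l}$ with $l=1,2$. Its derivative with respect to $\vartheta^{(m)}(x_0)$ in direction $e$ is

$$v_{y_1}(x_0)^m\,\frac{B_{y_2}(x_0)}{B_{y_1}(x_0)}\,\nabla\lambda(\vartheta(x_0))\cdot e\ne0.$$

If the four numbers are held fixed, the Jacobian of $t\mapsto J_t(x_0)$ at $0$ is thus an invertible triangular matrix independent of $\varepsilon$. The $t$-derivatives of the four numbers are $O(\varepsilon)$, because they come from bounded integrands on an interval of length $2\varepsilon$. Fix $\varepsilon$ small enough that the full Jacobian is invertible. Every neighborhood of $t=0$ then has an image with nonempty interior in $\mathbb R^6$.

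**Step 3: The forbidden values form a null set.** Let $x'\ge x_0+1$. The function $\vartheta_t$ equals $\vartheta$ near $x'$ and to its right. So $N_{y_l}(x')$ and $N_{y_l}(\infty)$ change by the same amount, and the same is true of their $y$-derivatives. Collect these four changes in $b(t)\in\mathbb R^4$. Wherever $J_t(x')$ is defined,

$$J_t(x')=\Phi(x',b(t))$$

for a single smooth map $\Phi$ from an open subset of $\mathbb R^5$ to $\mathbb R^6$. Its image has Lebesgue measure zero. The determinant $H$ is a nonzero polynomial in the coordinates of $J$, so its zero set is also null. By Step 2, there are arbitrarily small $t$ for which $J_t(x_0)$ avoids both sets.

**Step 4: Residuality.** For $n\ge1$, let $\mathcal B_{\rho,n}$ consist of those $\theta\in\mathcal O_\rho$ for which either $H(x_0)=0$, or some $x'\in[x_0+1,x_0+n]$ has $|v_{y_1}(x')|\ge1/n$ and $J(x')=J(x_0)$. This set is relatively closed by compactness, and it has empty interior by Step 3. Removing these countably many nowhere dense sets from the open dense set $\bigcup_\rho\mathcal O_\rho$ leaves a residual set with the required property. ∎

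### C.4 Proofs of Theorems 3 and 2(b)

There are finitely many orderings, so it suffices to treat one invalid ordering. We use the notation of Appendix C.2.

**Theorem 3(b).** The existence of $x_0,y_1,y_2$ with $v_{y_1}(x_0)\neq0$ and $H(x_0)\ne0$ is an open condition on $\theta$. It is dense by Lemma 9. Proposition 4 gives the margin. ∎

**Theorem 3(a).** Take $\theta$ in the residual set of Lemma 9. By Lemma 8, $\Gamma$ contains a crossing pair and commutes with no $\varphi\in\mathrm{Homeo}$ satisfying $\varphi(x)>x$ everywhere.

Let $G$ be the group of any transitive non-universal layer used at $j$, and apply Theorem 1. If $G$ has type 1, 2 or 3, its closure $\overline G$ contains no crossing pair, by Lemma 5 and openness. If it has type 4, then $\overline G$ commutes with such a $\varphi$. In every case $\Gamma\not\subseteq\overline G$. Lemma 7, with $G_n=G$, gives positive TV distance. ∎

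**Theorem 2(b).** In a valid ordering, $P_\theta$ is itself a flow (1), so the score is zero. In an invalid ordering, Lemma 7 and Pinsker's inequality give a positive score whenever $\Gamma\not\subseteq\overline{G_\tau}$. This condition is open, since the generators of $\Gamma$ are continuous in $\theta$. For transitive $\tau$, it is dense by the preceding proof.

It remains to prove density when $G_\tau$ fixes a point $x_*$. Suppose $\Gamma\subseteq\overline{G_\tau}$ throughout a nonempty open set of $\theta$. On that set, $F_y(x_*)$ does not depend on $y$, so

$$N_y(x_*)=\beta\,\big(N_y(\infty)-N_y(x_*)\big)\quad\text{for all }y.$$

Integrating over $y$ gives $\beta=\int_{-\infty}^{x_*}a\big/\int_{x_*}^\infty a$, which does not depend on $\theta_c$. A small perturbation of $\vartheta$ supported to the left of $x_*$ leaves the right-hand side unchanged, and hence also $N_y(x_*)$. Differentiating gives

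$$\int a(x)\,\nabla_\xi q(y\mid\vartheta(x))\cdot h(x)\,dx=0$$

for every smooth $h$ compactly supported in $(-\infty,x_*)$. Thus $\nabla_\xi q(y\mid\vartheta(x))=0$ for all $y$ and all $x<x_*$. The same holds after adding any small constant to $\vartheta$. So $q(\cdot\mid\xi)$ is constant on a ball of parameters, contradicting non-degeneracy. ∎
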